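\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hAT}{h_{\rm AT}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Singularities of the Sherrington--Kirkpatrick free energy in an external field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limiting free energy of the Sherrington--Kirkpatrick model in a uniform or centered Gaussian external field of strength $h$. At every positive temperature below the critical one, we show that near $h=0$ it is a smooth function of $h^{1/3}$ whose first singular term is a negative multiple of $|h|^{10/3}$, as predicted by Parisi. It follows that the magnetization is strictly concave in weak positive fields, that the nonlinear susceptibility diverges as $h\to0$, and that the Parisi--Toulouse hypothesis is false. Two-sided bounds with the same exponent hold for the ground state energy. For the Gaussian field, we also prove that at positive temperature and $h>0$ the free energy is real analytic off the de Almeida--Thouless line, and that the transition across this line is of third order.
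\end{abstract}

\section{Introduction and main results}

The Sherrington--Kirkpatrick (SK) model \cite{SK} is a mean field model for disordered magnets, and the basic quantity that it should predict is their response to a magnetic field. Its Hamiltonian is
\[
H_N(\sigma)=\frac1{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_i\eta_i\sigma_i,\qquad \sigma\in\{-1,1\}^N,
\]
where the $g_{ij}$ are independent standard Gaussian variables and the $\eta_i$ are independent copies of a variable $\eta$. We consider the \emph{uniform field} $\eta=1$ and the \emph{Gaussian field}, where $\eta$ is standard Gaussian. The free energy and the magnetization along the field are
\[
F(\beta,h)=\lim_{N\to\infty}\frac1{\beta N}\e\log\sum_\sigma e^{\beta H_N(\sigma)},\qquad M(\beta,h)=\partial_hF(\beta,h),
\]
and $F(\infty,h)=\lim_{\beta\to\infty}F(\beta,h)$ is the limiting ground state energy.

Let $\cM_\beta$ be the set of functions $\gamma(t)=\beta\mu([0,t])$, where $\mu$ is a probability measure on $[0,1]$. The Parisi formula, proved by Guerra \cite{G} and Talagrand \cite{T06} (see \cite{T11} for random fields), reads
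\begin{equation}\label{parisi}
F(\beta,h)=\min_{\gamma\in\cM_\beta}\cP(\gamma),\qquad \cP(\gamma)=\e\,\Phi(0,h\eta)-\frac12\int_0^1t\gamma(t)\,dt,
\end{equation}
where $\Phi$ solves
\begin{equation}\label{pde}
\partial_t\Phi+\tfrac12\bigl(\Phi_{xx}+\gamma(t)\Phi_x^2\bigr)=0,\qquad \Phi(1,x)=\phi_\beta(x):=\beta^{-1}\log(2\cosh\beta x).
\end{equation}
Panchenko \cite{P05} proved that $\cP$ is convex along one-sided directions, and Chen \cite{C13} recovered and extended this result by a maximum principle. Auffinger and Chen \cite{AC2} then established strict convexity, so the minimizer is unique. The corresponding $\mu$ is called the Parisi measure. Recently, Lopatto \cite[Theorem 1.1]{L1} proved that for $h=0$ and $\beta>1$ its support is an interval $[0,r]$ with $0<r<1$, and that it consists of a smooth density $\rho_\beta$ and an atom at $r$.

These results do not say how the minimum in \eqref{parisi} depends on the field, and physicists have made precise predictions about this, see \cite{MPV}. Besides the transition on the de Almeida--Thouless (AT) line \cite{AT}, the whole half-line $\{h=0,\ \beta>1\}$ should be critical. Parisi \cite{Pa} predicted that there $M-h$ is of order $h^{7/3}$, with coefficient $-(3/4)^{2/3}$ as $\beta\downarrow1$. Parisi and Toulouse \cite{PT} proposed further that $M$ does not depend on the temperature in the spin glass phase. Their hypothesis is numerically very accurate, although formal expansions near $\beta=1$ contradict it \cite{CRT}. In this paper, we settle these predictions in weak fields at all temperatures in the spin glass phase.

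\smallskip

To state the results, set
\[
\kappa_*=\frac{9\pi^2}{128}=0.69\ldots,\qquad a(k)=\Bigl(\frac{3k}4\Bigr)^{2/3},\qquad \kappa(\beta)=\sqrt{\frac{\beta\rho_\beta(0)}2}\quad(\beta>1).
\]

\begin{theorem}\label{thm1}
The function $\kappa$ is real analytic on $(1,\infty)$ and takes values in $[\kappa_*,1]$. It tends to $1$ as $\beta\downarrow1$ and is constant on no interval. For the uniform and for the Gaussian field, each $\beta_0\in(1,\infty)$ has a neighborhood $U$ and an $h_0>0$ such that the following statements hold for $\beta\in U$ and $|h|<h_0$.
\begin{itemize}
\item[$(i)$] $F$ is a $C^\infty$ function of $(\beta,h^{1/3})$, and a real analytic function of $(\beta,h)$ where $h\ne0$.
\item[$(ii)$] We have
\begin{equation}\label{law}
F(\beta,h)=F(\beta,0)+\frac{h^2}2-\frac3{10}\,a(\kappa(\beta))\,|h|^{10/3}+O(h^4).
\end{equation}
For every $j$, the $j$-th derivative in $h\neq0$ of the remainder is $O(|h|^{4-j})$.
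\item[$(iii)$] For $h\ne0$, the Parisi measure consists of a positive density on an interval $[q,r]$ and atoms at both endpoints, and
\[
q=\Bigl(\frac{3h^2}{4\kappa(\beta)^2}\Bigr)^{1/3}+O(|h|^{4/3}).
\]
\end{itemize}
\end{theorem}

Differentiating \eqref{law} gives, in weak fields, a spin glass analogue of the Griffiths--Hurst--Sherman (GHS) inequality for ferromagnets \cite{GHS}.

\begin{corollary}\label{cor}
For either field and $1<\beta<\infty$, as $h\downarrow0$,
\[
\partial_h^2M\sim-\tfrac{28}9\,a(\kappa(\beta))\,h^{1/3},\qquad \partial_h^3M\sim-\tfrac{28}{27}\,a(\kappa(\beta))\,h^{-2/3}.
\]
Thus $M$ is strictly concave for small $h>0$ and the nonlinear susceptibility diverges. Moreover, there are no open interval $I\subset(1,\infty)$ and $h_1>0$ such that $M$ is independent of $\beta$ on $I\times(0,h_1)$. In particular, the Parisi--Toulouse hypothesis is false.
\end{corollary}

The next two results involve the AT line of the Gaussian field. Let $g$ be a standard Gaussian variable, independent of $\eta$. For $h>0$, let $q_0$ be the unique solution of the first equation in
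\begin{equation}\label{at}
q_0=\e\tanh^2\bigl(\beta g\sqrt{q_0+h^2}\bigr),\qquad \alpha(\beta,h):=\beta^2\,\e\cosh^{-4}\bigl(\beta g\sqrt{q_0+h^2}\bigr).
\end{equation}
For $\beta>1$ there is a unique $\hAT(\beta)>0$ at which $\alpha=1$, and $\hAT(\beta)\to\infty$ as $\beta\to\infty$. Put $\hAT(\infty)=\infty$, and $\hAT(\beta)=0$ for $\beta\le1$. Chen \cite{C21} showed that for the Gaussian field with $h>0$, the Parisi measure is a point mass if and only if $\alpha\le1$, that is, $h\ge\hAT(\beta)$. In that case $F$ equals
\[
F_{\rm RS}(\beta,h)=\e\,\phi_\beta\bigl(g\sqrt{q_0+h^2}\bigr)+\tfrac\beta4(1-q_0)^2 .
\]

\begin{theorem}\label{thm2}
There is an absolute constant $L$ such that for either field, all $1<\beta\le\infty$ and all $|h|\le\hAT(\beta)$,
\[
\frac3{10}a(\kappa_*)|h|^{10/3}-Lh^4\le F(\beta,0)+\frac{h^2}2-F(\beta,h)\le\frac3{10}a(1)|h|^{10/3}+Lh^4 .
\]
\end{theorem}

\begin{example}\rm
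Take $\beta=\infty$. For all small $h$, the ground state energy satisfies
\[
0.19\,|h|^{10/3}\le F(\infty,0)+\tfrac12h^2-F(\infty,h)\le0.25\,|h|^{10/3}.
\]
The same window contains the amplitude in \eqref{law} at every temperature. This explains why the Parisi--Toulouse hypothesis is nearly true in weak fields.
\end{example}

\begin{theorem}\label{thm3}
For the Gaussian field, $F$ is real analytic at $(\beta,h)\in(0,\infty)^2$ if and only if $h\ne\hAT(\beta)$. For each $\beta\in(1,\infty)$ there is $c>0$ such that, for $h<\hAT=\hAT(\beta)$ close to $\hAT$,
\begin{equation}\label{cubic}
c\,(\hAT-h)^3\le F_{\rm RS}(\beta,h)-F(\beta,h)\le c^{-1}(\hAT-h)^3 .
\end{equation}
\end{theorem}

Three natural statements are not proved here: concavity of $M$ for all $h>0$, analyticity in the whole spin glass phase for the uniform field, and the existence of an exact amplitude at $\beta=\infty$.

The proofs treat the endpoints of the support and the order parameter between them as the unknowns of a free boundary problem. A quantitative form of the convexity of $\cP$ shows that the linearization of this problem is invertible. At $h=0$ one equation degenerates, and we restore it by a rescaling. A maximum principle gives bounds on the shape of $\Phi_x$ that do not depend on $\beta$, and these lead to Theorem \ref{thm2}.

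From earlier work we use the control representation of \cite{AC2}, and from \cite{L1} the zero-field theorem, the inequalities \eqref{back} and \eqref{forw} below, and a covariance identity. The balance that gives $q\asymp h^{2/3}$ goes back to \cite{Pa}. The implicit function theorem was applied to finitely supported Parisi measures by Aronow and Lopatto \cite{AL}, and to the Parisi PDE by Ho \cite{Ho}. Pei \cite{Pei} studies an analogous singularity in the replica number. Lopatto \cite{L2,L3} studies the replica symmetric region and the Parisi measure in a uniform field. We do not use these two papers, and we make no claim of priority for the qualitative description of the support in Theorem \ref{thm1}$(iii)$.

\section{Proofs}

We write $m,C,D,A$ for the first four $x$-derivatives of $\Phi$. All $x$-derivatives of positive order are bounded and continuous. They depend continuously on $\beta$ and on $\gamma\in L^1$, uniformly in $(t,x)$. The function $m$ is odd in $x$, $|m|<1$, $m(t,\infty)=1$ and $C>0$, see \cite{AC1,AC2}. The letters $c$ and $L$ denote positive constants that may change from line to line.

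Let $W$ be a Brownian motion independent of $\eta$, and let
\[
dX_t=\gamma(t)m(t,X_t)\,dt+dW_t,\qquad X_0=h\eta .
\]
We write $\e_t\Pi=\e\,\Pi(t,X_t)$ and set
\begin{gather*}
\Gamma(t)=\e_tm^2,\qquad \Lambda(t,u)=\e_t[D^2-2uC^3],\\
J(t,u)=\e_t[A^2-12uCD^2+6u^2C^4].
\end{gather*}
By It\^o's formula, along $X$ we have $dm=C\,dW$, $dC=-\gamma C^2dt+D\,dW$ and $dD=-3\gamma CD\,dt+A\,dW$. Hence $\Gamma'=\e_tC^2$ and, for almost every $t$,
\begin{equation}\label{mom}
\begin{gathered}
\Gamma''=\Lambda(t,\gamma(t)),\\
\frac d{dt}\e_tD^2=\e_t[A^2-6\gamma CD^2],\qquad \frac d{dt}\e_tC^3=3\,\e_t[CD^2-\gamma C^4].
\end{gathered}
\end{equation}
In particular, $\Gamma'''=J(t,u)$ on any interval where $\gamma\equiv u$.

We need four lemmas. Their proofs come after those of the theorems.

\begin{lemma}[Convexity]\label{conv}
Let $\gamma,\tilde\gamma\in\cM_\beta$, let $\Gamma$ be associated with $\gamma$, and put $B(t)=\int_t^1(\tilde\gamma-\gamma)$. Then
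\[
\cP(\tilde\gamma)\ge\cP(\gamma)+\frac12\int_0^1(\tilde\gamma-\gamma)(\Gamma(t)-t)\,dt+c\int_0^1B^2dt,
\]
where $c>0$ depends only on $\beta$ and on an upper bound for $|h|$.
\end{lemma}

Using this inequality in both directions recovers the criterion of \cite{JT}: $\gamma$ minimizes $\cP$ if and only if
\begin{equation}\label{opt}
\text{every point of $\operatorname{supp}\mu$ minimizes } t\mapsto\int_t^1(\Gamma(s)-s)\,ds .
\end{equation}
If $h\ne0$, then $\Gamma(0)>0$ and $\Gamma(1)<1$. So the support of the Parisi measure lies in $(0,1)$, and $\Gamma(t)=t$ and $\Gamma'(t)\le1$ on it. Since $F$ is convex in $h$ and is a minimum of smooth functions of $h$, it is differentiable in $h$, and at the minimizer
\begin{equation}\label{mag}
M=\e[\eta\,m(0,h\eta)].
\end{equation}

\begin{lemma}[Shape]\label{shape}
Let $\beta>0$, $\gamma\in\cM_\beta$ and $t\in[0,1]$. Put
\[
C_0=C(t,0),\qquad k(t)=-\frac{A(t,0)}{2C_0^3},\qquad \bar m(y)=m(t,y/C_0).
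\]
Then $\kappa_*\le k(t)\le1$, the function $\bar m$ is concave on $[0,\infty)$, and, with an absolute constant $L$,
\[
|\bar m'''(y)|\le10,\qquad |\bar m'(y)-1+k(t)y^2|\le Ly^4\qquad(y\in\R).
\]
\end{lemma}

\begin{lemma}\label{cross}
Suppose that $h=0$ or that the field is Gaussian. Let $\gamma\in\cM_\beta$ and $0<t<1$.
\begin{itemize}
\item[$(i)$] If $\gamma(t)=\beta$, then $\Lambda(s,\beta)<0$ for all $s\in[t,1]$.
\item[$(ii)$] If $u=\gamma(t)>0$ and $\Lambda(t,u)=0$, then $J(t,u)>0$. The same conclusion holds for $u=\gamma(t-)>0$ if $\Lambda(s,\gamma(s))=0$ for all $s<t$ close to $t$.
\end{itemize}
\end{lemma}

We next introduce coordinates for order parameters carried by an interval. Given $q\ge0$ and $\ell>0$ with $r:=q+\ell<1$, and $f\in C[0,1]$, let
\begin{equation}\label{coord}
\gamma=0\ \text{ on }[0,q),\qquad \gamma(q+\ell s)=f(s)\ \text{ for }0\le s<1,\qquad \gamma=\beta\ \text{ on }[r,1].
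\end{equation}
On $[r,1]$ we have $\Phi=\phi_\beta+\beta(1-t)/2$. Hence $\mathsf m(s,x)=m(q+\ell s,x)$ solves
\begin{equation}\label{burg}
\partial_s\mathsf m+\tfrac\ell2\bigl(\mathsf m_{xx}+2f\mathsf m\mathsf m_x\bigr)=0,\qquad \mathsf m(1,x)=\tanh\beta x,
\end{equation}
and it depends only on $(\beta,\ell,f)$. For a polynomial $\Pi$ in $m$ and its $x$-derivatives, let $\mathsf v_\Pi(s,x)$ be the expectation of $\Pi(q+\ell s,X_{q+\ell s})$ given $X_q=x$. This function also depends only on $(\beta,\ell,f)$, and
\begin{equation}\label{avg}
\e_{q+\ell s}\Pi=\e\,\mathsf v_\Pi(s,Y),\qquad Y=h\eta+\sqrt q\,g .
\end{equation}
Let $\cB^j$ be the Banach space of functions on $\R$ whose derivatives of orders $0,\dots,j$ are bounded and uniformly continuous.

\begin{lemma}\label{anal}
For every $j$ and $\Pi$, the maps $(\beta,\ell,f)\mapsto\mathsf m$ and $(\beta,\ell,f)\mapsto\mathsf v_\Pi$ are real analytic from $(0,\infty)^2\times C[0,1]$ to $C([0,1];\cB^j)$.
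\end{lemma}

The free boundary problem is $\cE=0$, where $\cE=(\cE_1,\cE_2,\cE_3)\in C[0,1]\times\R^2$ is given by
\[
\cE_1(s)=\Lambda(q+\ell s,f(s)),\qquad \cE_2=\Gamma'(q)-1,\qquad \cE_3=\Gamma(q)-q .
\]
It says that $\Gamma(t)=t$ on $[q,r]$. If $\cE_1=0$, then \eqref{mom} shows that $f\in C^1[0,1]$ and, with $t=q+\ell s$,
\begin{equation}\label{fform}
f(s)=\frac{\e_tD^2}{2\,\e_tC^3},\qquad f'(s)=\frac{\ell\,J(t,f(s))}{2\,\e_tC^3}.
\end{equation}
Call a solution of $\cE=0$ \emph{regular} if $f'>0$ on $[0,1]$ and $\Lambda(t,\beta)<0$ on $[r,1]$. We record three facts about regular solutions.

First, \emph{a regular solution is the minimizer of $\cP$}. Indeed, $0\le f(0)$ and $f(1)<\beta$ by \eqref{fform}, so $\gamma\in\cM_\beta$. By \eqref{mom}, the $C^1$ function $\Gamma$ is convex on $[0,q]$ and concave on $[r,1]$. Thus $\Gamma(t)\ge t$ on $[0,q]$ and $\Gamma(t)\le t$ on $[r,1]$, and \eqref{opt} holds. If $h\ne0$, then $q>0$. In that case $f(0)>0$, because $X_q$ has a positive density.

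Second, \emph{every solution of $\cE=0$ close to a regular one is regular}, also when $\beta$ and $h$ are varied. This follows from \eqref{fform} and the continuity of the moments.

Third, integrating \eqref{pde} at $x=0$ gives, for a regular solution,
\begin{equation}\label{value}
F=\phi_\beta(0)+\frac\beta2(1-r)+\frac\ell2\int_0^1\mathsf m_x(s,0)\,ds+\e\int_0^Y\mathsf m(0,y)\,dy-\frac12\int_0^1t\gamma\,dt .
\end{equation}

Theorems \ref{thm1} and \ref{thm3} rest on the following proposition.

\begin{proposition}\label{prop}
\begin{itemize}
\item[$(i)$] Let $\beta>1$. The minimizer of $\cP$ is a regular solution if $h=0$, in which case $q=0$. It is also a regular solution if the field is Gaussian and $0<h<\hAT(\beta)$.
\item[$(ii)$] At a regular solution with $h\ne0$, the derivative of $\cE$ in $(q,\ell,f)$ is invertible. At the regular solution with $h=q=0$, the derivative of $(\cE_1,\cE_2)$ in $(\ell,f)$ is invertible.
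\item[$(iii)$] For either field, the set of $(\beta,h)$ with $h\ne0$ at which the minimizer is regular is open, and $F$ is real analytic on it.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm1}]
We begin at $h=0$. Here $C(0,0)=1$, because $\Gamma'(0)=1$, and $D(0,0)=0$. So \eqref{fform} gives
\[
\beta\rho_\beta(0)=\gamma'(0)=\tfrac12A(0,0)^2=2k(0)^2 .
\]
Thus $\kappa(\beta)=k(0)$, which lies in $[\kappa_*,1]$ by Lemma \ref{shape}. When $h=q=0$, the equation $\cE_3=0$ holds automatically. By Proposition \ref{prop}, Lemma \ref{anal} and the analytic implicit function theorem, the solution $(\ell,f)$ continues analytically in $\beta$. It stays regular, so it is the minimizer. Hence $\kappa$ is analytic.

Now let $\beta\downarrow1$. Since $m(r,x)=\tanh\beta x$, the relations $\e_rm^2=r$ and $\beta^2\e_r(1-m^2)^2=1$ give
\[
(1-r)^2\le\beta^{-2}\le1-r .
\]
So $r\to0$ and $\beta-1=O(r)$. Also $\e_rD^2\le4\beta^4r$ and $\e_rC^3\ge1$, so $\gamma=O(r)$ on $[0,r)$. Differentiating \eqref{pde} at $x=0$ yields
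\[
(\log k)'=-\frac{\partial_x^6\Phi}{2A}+\frac{3A}{2C}-\gamma C .
\]
On $[0,r]$, the values of $C$, $A$ and $\partial_x^6\Phi$ at $x=0$ are within $O(r)$ of $1$, $-2$ and $16$, their values for $\log\cosh x$. Hence $(\log k)'=1+O(r)$. As $k(r)=1$, we get $\kappa(\beta)=1-r+O(r^2)$. So $\kappa$ tends to $1$ and is not constant. Being analytic, it is constant on no interval.

\smallskip

We now switch on the field. Put $h=\varepsilon^3$ and $q=\varepsilon^2w^2$, where $w>0$ is a new unknown. In \eqref{avg} and \eqref{value} we may take $Y=\varepsilon^3\eta+\varepsilon wg$. By Lemma \ref{anal}, $\cE$ and the right side of \eqref{value} are then $C^\infty$ functions of $(\beta,\varepsilon,w,\ell,f)$. They are even in $\varepsilon$, since we only average even functions of $Y$.

Replace $\cE_3$ by
\[
\mathcal N=\cE_3-q\,\cE_2=\e\bigl[m(q,Y)^2-q\,C(q,Y)^2\bigr].
\]
Write $m(q,x)=c_1x+c_3x^3/6+c_5x^5/120+O(|x|^7)$, where the $c_i$ are analytic functions of $(\beta,\ell,f)$. For either field,
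\[
\e Y^2=q+h^2,\qquad \e Y^4=3q^2+O(\varepsilon^8),\qquad \e Y^6=15q^3+O(\varepsilon^{10}).
\]
Therefore
\begin{align*}
\e\,m(q,Y)^2&=c_1^2(q+h^2)+c_1c_3q^2+\bigl(\tfrac5{12}c_3^2+\tfrac14c_1c_5\bigr)q^3+O(\varepsilon^8),\\
q\,\e\,C(q,Y)^2&=c_1^2q+c_1c_3q^2+\bigl(\tfrac34c_3^2+\tfrac14c_1c_5\bigr)q^3+O(\varepsilon^8).
\end{align*}
By Taylor's formula with integral remainder, $\widetilde{\mathcal N}=\varepsilon^{-6}\mathcal N$ extends to a $C^\infty$ function, and
\[
\widetilde{\mathcal N}=c_1^2-\tfrac13c_3^2w^6\qquad\text{at }\varepsilon=0 .
\]

Consider the system $(\cE_1,\cE_2,\widetilde{\mathcal N})=0$ at $(\beta,\varepsilon)=(\beta_0,0)$. The zero-field minimizer has $c_1=1$ and $c_3=-2\kappa$, so it solves this system with $w^6=3/(4\kappa^2)$. At $\varepsilon=0$ the first two equations do not involve $w$, and $\partial_w\widetilde{\mathcal N}\ne0$. By Proposition \ref{prop}$(ii)$, the derivative in $(w,\ell,f)$ is invertible. The implicit function theorem gives a $C^\infty$ family of solutions $(w,\ell,f)$ for $(\beta,\varepsilon)$ near $(\beta_0,0)$. By local uniqueness, this family is even in $\varepsilon$.

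These solutions satisfy $\cE=0$ and are regular, so they are the minimizers. Now $(i)$ follows from \eqref{value} and Proposition \ref{prop}$(iii)$. Evenness gives
\[
w^6=\frac3{4\kappa^2}+O(\varepsilon^2),\qquad c_3=-2\kappa+O(\varepsilon^2),
\]
where $\kappa=\kappa(\beta)$. Together with regularity, this proves $(iii)$.

For $(ii)$, note that $\Phi$ solves the backward heat equation on $[0,q]$. So \eqref{mag} and $\cE_2=0$ give
\[
M/h=\e\,C(q,\sqrt q\,g)+O(h^2),\qquad 1=\e\,C(q,\sqrt q\,g)^2+O(h^2).
\]
Consequently,
\[
1-(M/h)^2=\Var C(q,\sqrt q\,g)+O(h^2)=\tfrac12c_3^2q^2+O(\varepsilon^6),
\]
and $M/h=1-\kappa^2q^2+O(h^2)=1-a(\kappa)|h|^{4/3}+O(h^2)$. Integrating in $h$ proves \eqref{law}. By $(i)$, the remainder in \eqref{law} is $\varepsilon^{12}$ times a smooth function of $(\beta,\varepsilon)$. Since $\partial_h=(3\varepsilon^2)^{-1}\partial_\varepsilon$, the bounds on its derivatives follow.
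\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The two asymptotic relations follow from Theorem \ref{thm1}$(ii)$. If $M$ were independent of $\beta$ on $I\times(0,h_1)$, then $a(\kappa(\beta))=\lim_{h\downarrow0}(h-M)h^{-7/3}$ would be constant on $I$.
\end{proof}

Before the next two proofs, we check the properties of $\hAT$ stated in the introduction. The function $\theta(S)=\e\tanh^2(\beta\sqrt Sg)$ has $\theta(S)/S$ strictly decreasing. So $S=q_0+h^2$ is the unique solution of $S-\theta(S)=h^2$, and $\theta'(S)\le\theta(S)/S<1$ at this solution. Hence $S$ is analytic in $(\beta,h)\in(0,\infty)^2$ and $\partial_hS>0$. It follows that $F_{\rm RS}$ is analytic and $\partial_h\alpha<0$. Clearly $\alpha\to0$ as $h\to\infty$, and $\alpha<1$ if $\beta\le1$.

If $\beta>1$, then as $h\downarrow0$ the value $S$ decreases to the positive fixed point $S_0$ of $\theta$. The Gaussian Poincar\'e inequality is strict for $\tanh(\beta\sqrt{S_0}\,\cdot)$, and it gives $\alpha(\beta,0+)>1$. Finally, $\alpha=1$ forces $S\to\infty$ as $\beta\to\infty$, and $\hAT^2\ge S-1$.

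\begin{proof}[Proof of Theorem \ref{thm2}]
All constants in this proof are absolute. We may assume that $\beta<\infty$ and $h>0$. Since $0\le F(\beta,h)-F(\beta,0)\le h$, we may also assume that $h$ is smaller than an absolute constant.

Consider first the Gaussian field with $h<\hAT(\beta)$. The minimizer is regular by Proposition \ref{prop}. Apply Lemma \ref{shape} at $t=q$, and put
\[
k=k(q),\qquad S=q+h^2,\qquad \delta=SC_0^2,\qquad \psi(y)=m(q,\sqrt Sy)=\bar m(\sqrt\delta\,y).
\]
The equations $\cE_2=\cE_3=0$ say that $\e\psi'(g)^2=S$ and $\e\psi(g)^2=q$. By \eqref{mag} and Gaussian integration by parts, $M=h\,\e\psi'(g)/\sqrt S$. Therefore
\begin{equation}\label{two}
h^2=\mathcal Q(\psi):=\e\psi'(g)^2-\e\psi(g)^2,\qquad 1-\frac{M^2}{h^2}=\frac{\Var\psi'(g)}{\e\psi'(g)^2}.
\end{equation}

We claim that $\delta\to0$ as $h\to0$, uniformly in $\beta$. Since $\psi$ is odd and $j-1\ge2j/3$ for $j\ge3$, the Hermite expansion gives $\mathcal Q(\psi)\ge\frac23\Var\psi'(g)$. Lemma \ref{shape} gives $\bar m'(y)\ge1-5y^2$, and concavity gives $\bar m'(y)\le1/|y|$. So $\bar m'\ge0.95$ on $\{|y|\le0.1\}$ and $\bar m'\le0.5$ on $\{|y|\ge2\}$. Hence
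\[
h^2\ge c\,\delta\,\p(\sqrt\delta|g|\le0.1)\,\p(\sqrt\delta|g|\ge2).
\]
The right side is bounded away from zero on $\{\delta\ge\delta_0\}$ for each $\delta_0>0$, which proves the claim.

For small $\delta$, Lemma \ref{shape} gives
\[
\psi'(y)=\sqrt\delta\,\bigl(1-k\delta y^2+O(\delta^2y^4)\bigr),\qquad y\in\R .
\]
Adding a linear function to $\psi$ does not change $\mathcal Q(\psi)$, and $\mathcal Q(y^3)=12$. Thus \eqref{two} becomes
\[
h^2=\tfrac43k^2\delta^3+O(\delta^4),\qquad 1-M^2/h^2=2k^2\delta^2+O(\delta^3).
\]
Eliminating $\delta$, we get $M=h-a(k)h^{7/3}+O(h^3)$. Here $k$ depends on $(\beta,h)$ but lies in $[\kappa_*,1]$. Integrating in $h$ proves the theorem for the Gaussian field.

\smallskip

It remains to show that the free energies for the two fields differ by $O(h^4)$. Fix either field. The zero-field minimizer has $C(0,x)\le C(0,0)=1$. Using it as a trial function gives $F(\beta,h)\le F(\beta,0)+h^2/2$. As $F$ is even and convex in $h$,
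\[
M(\beta,h)\le\frac{F(\beta,2h)-F(\beta,0)}h\le2h .
\]
Now apply Lemma \ref{shape} at $t=0$ to the minimizer at field $h$. Since $\bar m(y)\ge c\min(y,1)$ for $y\ge0$, formula \eqref{mag} gives $M\ge c\min(C_0h,1)$. Hence $C_0\le L$ for small $h$, and so $|A(0,\cdot)|\le10C_0^3\le L$. Thus
\[
|\Phi(0,x)-\Phi(0,0)-C_0x^2/2|\le Lx^4 .
\]
Both fields have $\e\eta^2=1$. So at either minimizer, the Parisi functionals of the two fields differ by at most $Lh^4$. The same is then true of their minima.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
On the open set $\{\alpha<1\}$ we have $F=F_{\rm RS}$, which is analytic. On $\{\alpha>1\}$, analyticity follows from Proposition \ref{prop}. Since $F=F_{\rm RS}$ for $h\ge\hAT$, the bounds \eqref{cubic} imply that $F$ is not $C^3$ on the AT line. So it suffices to prove \eqref{cubic}.

Let $\gamma=\beta1_{[q_0,1]}$, so that $\cP(\gamma)=F_{\rm RS}$. Then $\Gamma(q_0)=q_0$ and $\Gamma'(q_0)=1+\epsilon$, where $\epsilon=\alpha-1$ is comparable to $\hAT-h$. By \eqref{mom} and Lemma \ref{cross}$(i)$, $\Gamma$ is convex on $[0,q_0]$ and concave on $[q_0,1]$, and $c\le|\Gamma''|\le L$ near $q_0$. So for small $\epsilon$ there are zeros $t_-<q_0<t_+$ of $\Gamma(t)-t$ with $t_+-t_-\le L\epsilon$, such that $\Gamma(t)\ge t$ on $[0,t_-]$ and $\Gamma(t)\le t$ on $[t_+,1]$.

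For any $\tilde\gamma\in\cM_\beta$, the difference $\tilde\gamma-\gamma$ is nonnegative to the left of $q_0$ and nonpositive to the right. Discarding the integral outside $[t_-,t_+]$ and integrating by parts, we get
\[
\int_0^1(\tilde\gamma-\gamma)(\Gamma-t)\,dt\ge\int_{t_-}^{t_+}B\,(\Gamma'-1)\,dt\ge-L\epsilon^{3/2}\|B\|_2 .
\]
Lemma \ref{conv} gives $\cP(\tilde\gamma)-\cP(\gamma)\ge c\|B\|_2^2-L\epsilon^{3/2}\|B\|_2\ge-L\epsilon^3$. This is the upper bound in \eqref{cubic}.

For the lower bound, take $\tilde\gamma=\frac\beta2(1_{[q_0-d,1]}+1_{[q_0+d,1]})$ with $d>0$ small, and let $\tilde\Gamma$ be associated with it. Then $B(t)=-\frac\beta2(d-|t-q_0|)_+$. On $[q_0-d,q_0+d]$ we have $\tilde\Gamma'=1+\epsilon+O(d)$. Indeed, at time $q_0-d$ the diffusion is centered Gaussian with variance $q_0+h^2-d$, the function $\tilde C$ is within $O(d)$ of $\phi_\beta''$, and $\tilde\Gamma''$ is bounded. Lemma \ref{conv}, with the roles of $\gamma$ and $\tilde\gamma$ exchanged, gives
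\[
\cP(\tilde\gamma)-\cP(\gamma)\le\frac12\int_0^1B\,(\tilde\Gamma'-1)\,dt\le-\frac\beta4d^2(\epsilon-Ld).
\]
The choice $d=\epsilon/(2L)$ completes the proof.
\end{proof}

We now turn to Proposition \ref{prop} and the lemmas.

\begin{proof}[Proof of Proposition \ref{prop}]
$(i)$ For $h=0$, the support is $[0,r]$ by \cite{L1}. Let the field be Gaussian with $0<h<\hAT$. The Parisi measure is not a point mass. Suppose that its support has a gap $(t_1,t_2)$, on which $\gamma\equiv u>0$. Then $\Gamma'\le1$ at $t_1$ and $t_2$, and the average of $\Gamma'$ over the gap is $1$. So the maximum of $\Gamma'$ over $[t_1,t_2]$ is attained at an interior point. There $\Lambda=\Gamma''=0$ and $J=\Gamma'''\le0$, contrary to Lemma \ref{cross}$(ii)$.

So in both cases the support is an interval $[q,r]$ with $q<r<1$, and $\Gamma(t)=t$ on it. By \eqref{mom} and right-continuity, $\gamma=\e_tD^2/(2\e_tC^3)$ on $[q,r)$. Hence $\gamma$ has the form \eqref{coord} and $\cE=0$. Lemma \ref{cross}$(i)$ gives $\Lambda(t,\beta)<0$ on $[r,1]$. Lemma \ref{cross}$(ii)$ and \eqref{fform} give $f'>0$ on $(0,1]$, and also at $s=0$ if $h\ne0$. If $h=0$, then $J(0,0)=A(0,0)^2>0$ by Lemma \ref{shape}.

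\smallskip

$(ii)$ If $q>0$, the Gaussian density of $Y$ depends analytically on $(q,h)$ in $L^1((1+|x|)dx)$. So $\cE$ is analytic by Lemma \ref{anal}. For $h=q=0$ we have $Y=0$, and $(\cE_1,\cE_2)$ is analytic in $(\beta,\ell,f)$.

By \eqref{mom}, the functions $s\mapsto\e_{q+\ell s}D^2$ and $s\mapsto\e_{q+\ell s}C^3$ depend analytically on the parameters as elements of $C^1[0,1]$. Denote derivatives in a direction $(\dot q,\dot\ell,\dot f)$ by dots, with $\dot q=0$ if $h=0$. Then
\begin{equation}\label{lin}
\dot\cE_1=-2(\e_tC^3)\dot f+\bigl[(\e_tD^2)^{\textstyle\cdot}-2f\,(\e_tC^3)^{\textstyle\cdot}\bigr].
\end{equation}
The bracket is a bounded operator into $C^1[0,1]$, hence a compact operator into $C[0,1]$. So the derivative in question is Fredholm of index zero, and it suffices to show that it is injective.

Let $(\dot q,\dot\ell,\dot f)$ be in its kernel. By \eqref{lin}, $\dot f\in C^1[0,1]$. If $h=0$, then $D(0,0)=0$ for all values of the parameters and $f(0)=0$, so $\dot f(0)=0$. Let $\gamma_\lambda$ have the coordinates $(q,\ell,f)+\lambda(\dot q,\dot\ell,\dot f)$. By regularity, $\gamma_\lambda\in\cM_\beta$ for small $\lambda$.

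Along this curve $\cE=O(\lambda^2)$. Thus $\Gamma_\lambda(t)-t$ and its first derivative are $O(\lambda^2)$ on $[q_\lambda,r_\lambda]$. The second derivatives of $\Gamma_\lambda$ and $\Gamma$ are bounded, and the endpoints move by $O(\lambda)$. Hence $\Gamma_\lambda-\Gamma=O(\lambda^2)$ on $[q,r]\cup[q_\lambda,r_\lambda]$. This set contains the support of $\gamma_\lambda-\gamma$, and $\|\gamma_\lambda-\gamma\|_1=O(\lambda)$. Put $B_\lambda(t)=\int_t^1(\gamma_\lambda-\gamma)$. Adding the two inequalities given by Lemma \ref{conv} for the pair $\gamma,\gamma_\lambda$, we obtain
\[
c\,\|B_\lambda\|_2^2\le\int_0^1(\gamma_\lambda-\gamma)(\Gamma_\lambda-\Gamma)\,dt=O(|\lambda|^3).
\]
On the other hand, for $t\ne q,r$ the quotient $B_\lambda(t)/\lambda$ converges boundedly to $b([t,1])$. Here $b$ is the signed measure
\[
b=-f(0)\dot q\,\delta_q-(\beta-f(1))(\dot q+\dot\ell)\,\delta_r+\Bigl(\dot f(s)-\frac{\dot q+s\dot\ell}\ell f'(s)\Bigr)1_{(q,r)}(t)\,dt,
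\]
with $t=q+\ell s$. So $b$ vanishes on $(0,1]$. We have $f(1)<\beta$, and $f(0)>0$ if $h\ne0$. The atoms therefore give $\dot q=\dot\ell=0$, and the density then gives $\dot f=0$.

\smallskip

$(iii)$ By $(ii)$ and the analytic implicit function theorem, a regular solution with $h\ne0$ continues to an analytic family of solutions. These are regular, so they are the minimizers, and \eqref{value} is analytic.
\end{proof}

\begin{proof}[Proof of Lemma \ref{conv}]
By \cite{AC2}, the solution $\tilde\Phi$ associated with $\tilde\gamma$ satisfies
\[
\tilde\Phi(0,x)=\max_{\xi}\e\Bigl[\phi_\beta\Bigl(x+\int_0^1\tilde\gamma\,\xi_t\,dt+W_1\Bigr)-\frac12\int_0^1\tilde\gamma\,\xi_t^2\,dt\Bigr],
\]
where the maximum is over progressively measurable $\xi$ with $|\xi|\le1$. For $\gamma$, it is attained at $m_t=m(t,X_t)$. We use this same control for $\tilde\gamma$. It moves the terminal point from $X_1$ to $X_1+\Delta$, where
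\[
\Delta=\int_0^1(\tilde\gamma-\gamma)m_t\,dt=B(0)m_0+\int_0^1B(t)C(t,X_t)\,dW_t .
\]
Since $|\Delta|\le\beta$,
\[
\phi_\beta(X_1+\Delta)\ge\phi_\beta(X_1)+m_1\Delta+c\,\phi_\beta''(X_1)\Delta^2 .
\]
The martingale property gives $\e\,m_1\Delta=\int_0^1(\tilde\gamma-\gamma)\Gamma\,dt$. Hence
\[
\cP(\tilde\gamma)-\cP(\gamma)\ge\frac12\int_0^1(\tilde\gamma-\gamma)(\Gamma-t)\,dt+c\,\e\,\phi_\beta''(X_1)\Delta^2 .
\]

Condition on $\eta$, with $|\eta|\le1$, and put $\tau^2=B(0)^2m_0^2+\|B\|_2^2$. The drift of $X$ is bounded. The function $C$ is bounded, and it is bounded below on compact sets, uniformly in $\gamma$. The It\^o isometry and the Burkholder--Davis--Gundy inequality give $\e\Delta^2\ge c\tau^2$ and $\e\Delta^4\le L\tau^4$. Also $\e[1/\phi_\beta''(X_1)]\le L$. By H\"older's inequality,
\[
(\e\Delta^2)^3\le\e[\phi_\beta''(X_1)\Delta^2]\cdot\e\Delta^4\cdot\e[1/\phi_\beta''(X_1)] .
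\]
So the conditional expectation of $\phi_\beta''(X_1)\Delta^2$ is at least $c\tau^2\ge c\|B\|_2^2$. Since $\p(|\eta|\le1)>0$, the lemma follows.
\end{proof}

For Lemmas \ref{shape} and \ref{cross}, write $u=\gamma(t)$ and, following \cite{L1},
\[
z=-\frac D{2C},\qquad Q=z_x-uC .
\]
After a change of scale, \cite[Proposition 3.1]{L1} gives the following for every $\gamma\in\cM_\beta$ and every $t$ with $u>0$. The functions $z$, $Q$ and $Q_x$ are bounded by constants depending only on $\beta$, and
\begin{equation}\label{back}
Q\ge0,\qquad Q_x\le zQ\qquad\text{for }x\ge0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{shape}]
By continuity, we may assume that $\gamma$ is a step function with $\gamma(0)>0$. Note that $z_x(t,0)=kC_0^2$, where $k=k(t)$. By \eqref{back}, $z_x>0$. So $z\ge0$ and $C$ is decreasing on $[0,\infty)$, which is the concavity of $\bar m$. We claim that
\begin{equation}\label{zx}
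kC_0C\le z_x\le kC_0^2(C_0/C)^{1/2}\qquad\text{for }x\ge0 .
\end{equation}
The upper bound holds because $Q\sqrt C$, by \eqref{back}, and $uC$ are nonincreasing on $[0,\infty)$.

For the lower bound, we show that $v=Q/C=z_x/C-u$ is nondecreasing on $[0,\infty)$. Consider an interval on which $\gamma\equiv u$. There $\partial_tm$ and $C$ solve the same linear equation, and their ratio is $z-um$. It follows that
\[
-\partial_t(z-um)=\tfrac12(z-um)_{xx}+(um-2z)(z-um)_x .
\]
Differentiating in $x$ and substituting $Q=Cv$, we get
\[
-\partial_tv=\tfrac12v_{xx}+(um-4z)v_x+(4z^2-2z_x)v .
\]
Put $Z=Cv_x=Q_x+2zQ=z_{xx}+2zz_x$. One more differentiation gives
\[
-\partial_tZ=\tfrac12Z_{xx}+(um-2z)Z_x-(8Q+4uC)Z+12zz_xQ .
\]
The function $Z$ is bounded and odd. Its last expression does not involve $u$, so it is continuous across the jumps of $\gamma$. It vanishes at $t=1$, where $z=\beta\tanh\beta x$. The coefficients of the equation are bounded, and the source $12zz_xQ$ is nonnegative for $x\ge0$. Applying the maximum principle on the half-line, one interval at a time, we get $Z\ge0$ for $x\ge0$. This proves \eqref{zx}.

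Since $C_x=-2zC$, integrating \eqref{zx} yields
\begin{equation}\label{zz}
z\ge kC_0m,\qquad z^2\le2kC_0^2\bigl((C_0/C)^{1/2}-1\bigr)\qquad\text{for }x\ge0 .
\end{equation}
The first inequality gives $C_0=\int_0^\infty2zC\,dx\ge2kC_0\int_0^1m\,dm=kC_0$, so $k\le1$. The second gives
\[
1=\int_0^\infty C\,dx=\int_0^{C_0}\frac{dC}{2z}\ge\frac1{\sqrt{8k}}\int_0^1\frac{dy}{\sqrt{y^{-1/2}-1}}=\frac{3\pi}{4\sqrt{8k}},
\]
so $k\ge\kappa_*$.

For the remaining bounds, rescale $x$ so that $C_0=1$. By \eqref{zx} and \eqref{zz}, $z^2C\le2$ and $0\le z_xC\le1$. Hence $|A|=|4z^2-2z_x|\,C\le10$, and therefore $|D|\le10|x|$ and $1-C\le5x^2$. For $|x|\le1/4$, \eqref{zx} now gives $z_x=k+O(x^2)$, and so $D=-2zC=-2kx+O(|x|^3)$. The last estimate is trivial for $|x|>1/4$. Integrating it finishes the proof.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{cross}]
Suppose that $u=\gamma(t)>0$. Let $p$ be the density of $X_t$, and put $V=u\Phi(t,\cdot)-\log p$ and $T=t+h^2$. For $h=0$ and every $\gamma\in\cM_\beta$, \cite[Proposition 4.1]{L1} states that the even function $V$ satisfies
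\begin{equation}\label{forw}
V_{xx}\ge1/T,\qquad V_{xxx}\le0\qquad\text{for }x\ge0 .
\end{equation}
The Gaussian field reduces to this case. Extend $\gamma$ by zero to $[-h^2,0)$, start $X$ from the origin at time $-h^2$, and rescale the time interval to $[0,1]$.

Let $\e_*$ denote the average over $x$ with density proportional to $pC^2$. Put $n=V_x+z-um$, so that $n_x=V_{xx}+Q$. The logarithmic derivative of this density is $-\Theta$, where $\Theta=n+3z$. Integration by parts gives
\[
\e_*[\Theta\psi]=\e_*\psi_x,\qquad \e_*[(\Theta^2-\Theta_x)\psi]=\e_*\psi_{xx}
\]
for the functions $\psi$ used below. There are no boundary terms: $z$, $z_x$, $z_{xx}$ and $V_{xx}$ are bounded, and $p$ has Gaussian tails. With $y=uC$, so that $y_x=-2zy$, define
\begin{align*}
U_1&=2z^2-y,& U_2&=n^2-V_{xx}+z^2+y,\\
U_3&=z^2+y-2Q,& U_4&=z(n+z)-Q .
\end{align*}
Then $\Lambda(t,u)=2\,\e_tC^2\cdot\e_*U_1$. Since $U_4=z\Theta-z_x-U_1$, we also have $\e_*U_4=-\e_*U_1$.

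$(i)$ If $u=\beta$, then $m=\tanh\beta x$, $Q=0$ and $zn\ge0$. So $\e_*U_1\le-\e_*z^2$, that is, $\Lambda(t,\beta)\le-\frac12\e_tD^2<0$. The same argument applies at every $s\in[t,1)$, and the inequality extends to $s=1$ by continuity.

$(ii)$ We use the covariance identity (1.15) of \cite{L1} at a fixed time, and include its verification. Since $U_2=\Theta^2-\Theta_x-6z\Theta+10z^2+4z_x$, integration by parts gives
\begin{align*}
\e_*[U_1U_2]&=\e_*\bigl[4z_x^2+4zz_{xx}+4z_xy-26z^2y-28z^2z_x+20z^4\bigr],\\
2\,\e_*[U_3U_4]&=\e_*\bigl[12z^2z_x-22z^2y-4zz_{xx}-4z^4+6y^2-4z_xy\bigr].
\end{align*}
The sum is $\e_*[(4z^2-2z_x)^2-48z^2y+6y^2]$. Since $A=(4z^2-2z_x)C$, this means that
\[
J(t,u)=\e_tC^2\cdot\e_*[U_1U_2+2U_3U_4].
\]

All the $U_i$ are even. On $x\ge0$, \eqref{back} and \eqref{forw} give $n_x\ge1/T$, $n\ge x/T$ and $(z^2+y)_x=2zQ\ge0$. Hence $U_1$ is strictly increasing there and $U_2-x^2/T^2$ is nondecreasing. Moreover,
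\[
(U_3)_x=2(zQ-Q_x)\ge0,\qquad (U_4)_x\ge zQ-Q_x\ge0 .
\]
If $\Lambda(t,u)=0$, then $\e_*U_1=\e_*U_4=0$. Nondecreasing functions of $|x|$ are nonnegatively correlated, so
\[
J(t,u)\ge\frac1{T^2}\,\e\bigl[C^2(2z^2-uC)(t,X_t)\,X_t^2\bigr].
\]
The right side is a positive multiple of the covariance under $\e_*$ of two strictly increasing functions of $|x|$, so it is positive. Both sides are continuous in $(t,u)$. Under the second hypothesis of $(ii)$, the inequality therefore passes to the limit $(t,\gamma(t-))$. There $\Lambda=0$ and $2z^2-uC$ is still strictly increasing on $[0,\infty)$, so the right side is again positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{anal}]
For every $(\beta,\ell,f)$, the viscous Burgers equation \eqref{burg} has a unique bounded solution. It satisfies $|\mathsf m|\le1$ by the maximum principle, and it belongs to every $C([0,1];\cB^j)$. Let $P_t$ be convolution with the centered Gaussian density of variance $t$. Then
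\begin{equation}\label{mild}
\mathsf m(s)=P_{\ell(1-s)}\tanh(\beta\,\cdot)+\frac\ell2\int_s^1f(s')\,\partial_xP_{\ell(s'-s)}\bigl[\mathsf m(s')^2\bigr]\,ds' .
\end{equation}

Let $\ell$ range over a small complex neighborhood of a positive number. The kernel of $P_{\ell s}$ is a dilation of the kernel of $P_\ell$. The latter and its $x$-derivative are holomorphic functions of $\ell$ with values in $L^1(\R)$. So $P_{\ell s}$ and $\sqrt s\,\partial_xP_{\ell s}$ are bounded operators on $\cB^j$ that are holomorphic in $\ell$, uniformly in $s\in(0,1]$. The map $\beta\mapsto\tanh(\beta\,\cdot)\in\cB^j$ is holomorphic near the positive axis, and $\cB^j$ is closed under products with a bounded multiplication. Hence the right side of \eqref{mild} is an analytic function of $(\beta,\ell,f,\mathsf m)$ with values in $C([0,1];\cB^j)$.

Its derivative in $\mathsf m$ is a Volterra operator whose kernel is bounded by $L(s'-s)^{-1/2}$. The $i$-th power of this operator has norm at most $L^i/\lfloor i/2\rfloor!$, so the identity minus this operator is invertible. The analytic implicit function theorem proves the assertion for $\mathsf m$.

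For $0\le s'\le s\le1$, let $\mathsf v(s',s)(x)$ be the expectation of $\Pi$ at time $q+\ell s$ given $X_{q+\ell s'}=x$. Write $\Pi(s)$ for the function $\Pi(q+\ell s,\cdot)$. The backward Kolmogorov equation reads
\[
\mathsf v(s',s)=P_{\ell(s-s')}\Pi(s)+\ell\int_{s'}^sf(s'')\,P_{\ell(s''-s')}\bigl[\mathsf m(s'')\,\partial_x\mathsf v(s'',s)\bigr]\,ds'' .
\]
This is a linear Volterra equation in the space of continuous $\cB^j$-valued functions on the triangle, for $j\ge1$. Its kernel obeys the same bound as before, since $P_{\ell s}$ maps $\cB^{j-1}$ to $\cB^j$ with norm at most $Ls^{-1/2}$. Its coefficients are analytic in $(\beta,\ell,f)$ by the first part. Hence so is its solution, and so is $\mathsf v_\Pi(s)=\mathsf v(0,s)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11 (1978).
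\bibitem{AL} P. M. Aronow and P. Lopatto. Replica symmetry breaking at arbitrary depth. arXiv:2609.05317.
\bibitem{AC1} A. Auffinger and W.-K. Chen. On properties of Parisi measures. \emph{Probab. Theory Related Fields} 161 (2015).
\bibitem{AC2} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335 (2015).
\bibitem{C13} W.-K. Chen. Partial results on the convexity of the Parisi functional with PDE approach. arXiv:1308.6559.
\bibitem{C21} W.-K. Chen. On the Almeida--Thouless transition line in the Sherrington--Kirkpatrick model with centered Gaussian external field. \emph{Electron. Commun. Probab.} 26 (2021).
\bibitem{CRT} A. Crisanti, T. Rizzo and T. Temesv\'ari. On the Parisi--Toulouse hypothesis for the spin glass phase in mean-field theory. \emph{Eur. Phys. J. B} 33 (2003).
\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. \emph{J. Math. Phys.} 11 (1970).
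\bibitem{G} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233 (2003).
\bibitem{Ho} F.-H. Ho. A concavity theorem for the Parisi PDE. arXiv:2606.15432.
\bibitem{JT} A. Jagannath and I. Tobasco. Some properties of the phase diagram for mixed $p$-spin glasses. \emph{Probab. Theory Related Fields} 167 (2017).
\bibitem{L1} P. Lopatto. Full replica symmetry breaking in the Sherrington--Kirkpatrick model. arXiv:2607.11756, version dated October 6, 2026.
\bibitem{L2} P. Lopatto. Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model. arXiv:2604.11921.
\bibitem{L3} P. Lopatto. Parisi measure of the Sherrington--Kirkpatrick model with external field. arXiv:2610.00127.
\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.
\bibitem{P05} D. Panchenko. A question about the Parisi functional. \emph{Electron. Commun. Probab.} 10 (2005).
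\bibitem{Pa} G. Parisi. Magnetic properties of spin glasses in a new mean field theory. \emph{J. Phys. A} 13 (1980).
\bibitem{PT} G. Parisi and G. Toulouse. A simple hypothesis for the spin glass phase of the infinite-ranged SK model. \emph{J. Physique Lett.} 41 (1980).
\bibitem{Pei} Y. R. Pei. Upper deviations of the Sherrington--Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures. arXiv:2610.06480.
\bibitem{SK} D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. \emph{Phys. Rev. Lett.} 35 (1975).
\bibitem{T06} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163 (2006).
\bibitem{T11} M. Talagrand. \emph{Mean Field Models for Spin Glasses}, Volume II. Springer, 2011.
\end{thebibliography}

\end{document}
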